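\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\sl Proof:}\enspace}{\quad$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\sH{\mathcal{H}}
\def\eps{\epsilon}
\def\tr{{\rm Tr}\,}

\begin{document}

\title{The exact dimensional factor in Rudelson's inequality:\\ a staircase law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what replaces the factor $\sqrt{\ln d}$ in Rudelson's inequality when the weak variance is $N$ times smaller than the matrix variance. For positive-semidefinite or entrywise nonnegative coefficients of any rank, the worst case has order $\sqrt{\ln d/\ln(1+N)}$. If $N=d^\alpha$ and $1/\alpha$ is not an integer, it converges to $2\sqrt{\lfloor 1/\alpha\rfloor}$. The same holds for arbitrary Hermitian coefficients, with a trace-norm form of the weak variance. We also sharpen the matrix Bernstein inequality in the corresponding way. The proofs are elementary.
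\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n$ be fixed $d\times d$ Hermitian matrices, not all zero, with $d\geq 2$. We study the operator norm of
$$Z_n\equiv\sum_{i=1}^n\eps_iA_i,$$
where the $\eps_i$ are independent and are either all uniform signs or all standard Gaussian. Three parameters will matter:
$$\sigma^2\equiv\Big\|\sum_iA_i^2\Big\|,\qquad
\sigma_*^2\equiv\sup_{|x|=|y|=1}\sum_i|(x,A_iy)|^2,\qquad
\tau^2\equiv\sup_{L,M}\sum_i\|L^*A_iM\|_1^2.$$
Here $\|\cdot\|_1$ is the trace norm, and $L,M$ range over matrices with $d$ rows and Hilbert--Schmidt norm at most $1$. The first two parameters are the usual {\em matrix variance} and {\em weak variance}. One always has $\sigma/\sqrt d\leq\sigma_*\leq\tau\leq\sigma$. Moreover, $\tau=\sigma_*$ if all $A_i$ are positive-semidefinite, or if all have nonnegative entries (Proposition~\ref{prop:tau}).

\begin{theorem}[proven in Section~\ref{sec:main}]\label{thm:main}
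For all integers $k,p\geq1$ and all $0<\delta\leq1$,
$$\big(\E\|Z_n\|^{2p}\big)^{\frac1{2p}}\leq 2d^{\frac1{2p}}\Big((1+\delta)^2\sqrt k\,\sigma+\frac2\delta\,d^{\frac1{2k+2}}\sqrt p\;\tau\Big).$$
In particular,
\begin{equation}\label{eq:main}
\E\|Z_n\|\leq 2(1+\delta)^3\sqrt k\,\sigma+10\,\delta^{-3/2}\,d^{\frac1{2k+2}}\sqrt{\ln d}\;\tau.
\end{equation}
\end{theorem}

Taking $k=\lceil\ln d\rceil$ gives $\E\|Z_n\|\leq C\sigma\sqrt{\ln d}$, the form of the non-commutative Khintchine inequality \cite{LPP} used by Rudelson \cite{Rudelson}. (Throughout, $c$ and $C$ are positive universal constants.) Oliveira \cite{Oliveira} gave an elementary proof of that bound. He noted that it loses a factor $\sqrt{\ln d}$ for Wigner matrices and for log-concave samples, and asked for a sharper argument that would recover both cases.

Theorem~\ref{thm:main} provides such an argument. A Wigner matrix with zero diagonal has $\sigma^2=d-1$ and $\tau^2\leq2$, so $k=1$ gives the correct value $(2+o(1))\sqrt d$ \cite{FK}. Log-concave samples are covered by Theorem~\ref{thm:bernstein} below. The values of $k$ between $1$ and $\ln d$ are sharp too. To state this, fix either distribution of the $\eps_i$ and put
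$$F(d,N)\equiv\sup\Big\{\frac{\E\|Z_n\|}{\sigma}\,:\,n\geq1,\ A_1,\dots,A_n\mbox{ as above},\ \sigma^2\geq N\tau^2\Big\}.$$

\begin{theorem}[proven in Section~\ref{sec:sharp}]\label{thm:sharp}
\mbox{}
\begin{enumerate}
\item[(a)] For all $1\leq N\leq d/3$,
$$c\sqrt{\frac{\ln d}{\ln(1+N)}}\leq F(d,N)\leq C\sqrt{\frac{\ln d}{\ln(1+N)}}.$$
The upper bound holds for all $1\leq N\leq d$.
\item[(b)] If $0<\alpha<1$ and $1/\alpha$ is not an integer, then
$$\lim_{d\to\infty}F(d,d^\alpha)=2\sqrt{\lfloor1/\alpha\rfloor}.$$
\item[(c)] If $N\to\infty$ and $\ln N=o(\ln d)$, then $F(d,N)=(2+o(1))\sqrt{\ln d/\ln N}$.
\end{enumerate}
All three statements remain true if the supremum is restricted to positive-semidefinite matrices, or to matrices with nonnegative entries. In both classes the constraint reads $\sigma^2\geq N\sigma_*^2$.
\end{theorem}

Part (b) is the staircase of the title. As long as $\sigma^2/\tau^2\geq d^\alpha$ for a fixed $\alpha>1/2$, no series can exceed the Wigner value $2\sigma$ to first order. The worst case then jumps to $2\sqrt2\,\sigma$, stays there down to $\alpha=1/3$, and so on.

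Much work has been done on the logarithm since \cite{Oliveira}. For independent entries, $\E\|Z_n\|\leq C(\sigma+\sigma_*\sqrt{\ln d})$ \cite{BvH}, and this was conjectured to hold in general \cite{Bandeira,Tropp2,vH}. Bandeira, Boedihardjo and van Handel \cite[Section 8]{BBvH} disproved the conjecture with sums of Wigner matrices acting on different tensor factors. Our lower bounds use their example, and Theorem~\ref{thm:sharp} says that it is extremal.

The same paper introduced the theory of intrinsic freeness, which removes the logarithm when a parameter measuring commutation of the $A_i$ is small. A recent refinement is the bound $\E\|Z_n\|\leq2\sigma+6\kappa\sqrt{\ln d}$ for Gaussian series \cite{BKNPW}, where $\kappa^2$ is the largest eigenvalue of the block matrix $(A_jA_i)_{i,j}$. Such bounds are better than ours for some models, for instance narrow band matrices. On the other hand, they give nothing beyond Rudelson's inequality for the extremal examples on any step of the staircase after the first (Section~\ref{sec:remarks}).

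Our proof starts from the reduction in \cite{BKNPW}, which bounds the moments of $Z_n$ by the norm of an annihilation operator on symmetric tensors. To estimate that norm we reveal the indices of the tensor one at a time, and stop when a bounded potential barely changes. This scheme comes from the de Finetti theorems of Brand\~ao and Harrow \cite{BH}, where the potential is entropy. We then split the tensor into a part controlled by $\tau$ and a remainder charged to the potential. The main new ingredient is a potential that counts only $k$ scales of eigenvalues, which produces the integer in Theorem~\ref{thm:sharp}(b).

The method also applies to general independent sums. Write $|X|\equiv(X^2)^{1/2}$ for a Hermitian matrix $X$.

\begin{theorem}[proven in Section~\ref{sec:bernstein}]\label{thm:bernstein}
Let $X_1,\dots,X_n$ be independent random $d\times d$ Hermitian matrices. Assume that $\|X_i\|\leq R$ almost surely and that
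$$\Big\|\sum_i\E X_i^2\Big\|\leq\sigma^2,\qquad\sup_{|x|=1}\sum_i\E\big[(x,|X_i|x)^2\big]\leq s^2.$$
Then for every integer $k\geq1$,
$$\E\Big\|\sum_i(X_i-\E X_i)\Big\|\leq C\Big(\sqrt k\,\big(\sigma+d^{1/k}s\big)+kR\Big).$$
\end{theorem}

One can always take $s\leq\sigma$, so $k=\lceil\ln d\rceil$ gives the matrix Bernstein bound $C(\sigma\sqrt{\ln d}+R\ln d)$ \cite{Tropp1}. Choosing $k=\lceil2\ln d/\ln(1+\sigma^2/s^2)\rceil$ replaces $\ln d$ by this number in {\em both} terms. The bounds obtained from intrinsic freeness and universality \cite{BBvH,BrvH} keep the term $R\ln d$.

For example, let the $X_i$ be i.i.d.\ and positive-semidefinite, with $\|\E X_1\|\leq1$ and $\E[(x,X_1x)^2]\leq d^{-2/k}R$ for all unit $x$. Then
\begin{equation}\label{eq:iid}
\E\Big\|\frac1n\sum_iX_i-\E X_1\Big\|\leq C\Big(\sqrt{\frac{kR}n}+\frac{kR}n\Big).
\end{equation}
For rank one and $R$ of order $d$, estimates of this kind are due to Adamczak et al.\ \cite{ALPT} and Tikhomirov \cite{Tikhomirov}. In (\ref{eq:iid}) the rank is arbitrary and $R$ may be any power of $d$.

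One problem is left open. For general Hermitian coefficients, Theorem~\ref{thm:sharp}(a) is false with $\sigma_*$ in place of $\tau$ (Section~\ref{sec:remarks}). We do not determine the exact order of the corresponding extremal function.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\preceq$ for the positive-semidefinite order. The positive and negative parts of a Hermitian matrix $A$ are $A_+$ and $A_-$. A {\em density matrix} is a matrix $\rho\succeq0$ of trace $1$.

\subsection{The parameter $\tau$}

\begin{proposition}\label{prop:tau}
We have $\sigma/\sqrt d\leq\sigma_*\leq\tau\leq\sigma$. If all $A_i\succeq0$, or if all $A_i$ have nonnegative entries, then $\tau=\sigma_*$.
\end{proposition}
\begin{proof}
For unit $x$ we have $\sum_i|A_ix|^2=\sum_{a}\sum_i|(e_a,A_ix)|^2\leq d\sigma_*^2$. Taking $L,M$ with one column gives $\sigma_*\leq\tau$. The bound $\|L^*A_iM\|_1\leq\|L\|_2\|A_iM\|_2$ gives $\tau\leq\sigma$.

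Now let $\|L\|_2=\|M\|_2=1$. If $A_i\succeq0$, then
\begin{equation}\label{eq:psd}
\|L^*A_iM\|_1\leq\|A_i^{1/2}L\|_2\,\|A_i^{1/2}M\|_2\leq\tr(\pi A_i),\qquad\pi\equiv\frac{LL^*+MM^*}2.
\end{equation}
The function $\pi\mapsto\sum_i(\tr\pi A_i)^2$ is convex. Its maximum over density matrices is therefore attained in rank one, and is at most $\sigma_*^2$.

If $A_i$ has nonnegative entries, let $x_a$ and $y_a$ be the Euclidean norms of the $a$-th rows of $L$ and $M$. Then $x,y$ are unit vectors, and the triangle inequality gives $\|L^*A_iM\|_1\leq\sum_{a,b}A_i(a,b)x_ay_b=(x,A_iy)$.
\end{proof}

The parameters enter the proof through two estimates. The block row $(A_1\,\cdots\,A_n)$ has norm $\sigma$, so for matrices $\Gamma_i$ of a common size,
\begin{equation}\label{eq:usesigma}
\Big\|\sum_iA_i\Gamma_i\Big\|_2\leq\sigma\Big(\sum_i\|\Gamma_i\|_2^2\Big)^{1/2}.
\end{equation}
Pairing with a matrix $L$ and applying Cauchy--Schwarz gives
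\begin{equation}\label{eq:usetau}
\Big\|\sum_iA_iMU_i\Big\|_2\leq\max_{\|L\|_2=1}\sum_i\|L^*A_iM\|_1\|U_i\|\leq\tau\|M\|_2\Big(\sum_i\|U_i\|^2\Big)^{1/2}.
\end{equation}

\subsection{Polynomials in the $\eps_i$}\label{sec:poly}

We consider $\C^d$-valued polynomials in $\eps_1,\dots,\eps_n$, with the norm $(\E|f|^2)^{1/2}$. In the Gaussian case, let $\sH_m$ be spanned by the products of Hermite polynomials of total degree $m$, with vector coefficients. For signs, use the multilinear monomials of degree $m$ instead. Let $\partial_i$ be the derivative in the $i$-th variable, applied to the multilinear representative in the case of signs.

In both cases the following standard facts can be checked on the basis. The spaces $\sH_m$ are orthogonal, and $\partial_i$ maps $\sH_m$ to $\sH_{m-1}$. Multiplication by $\eps_i$ equals $\partial_i+\partial_i^*$. Finally, $\sum_i\partial_i^*\partial_i=m$ on $\sH_m$. It follows that multiplication by $Z_n$ equals $D+D^*$, where
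$$Df\equiv\sum_iA_i\,\partial_if.$$

To $f\in\sH_m$ we associate the array of constant vectors
$$\psi(i_1,\dots,i_m)\equiv\frac{1}{\sqrt{m!}}\,\partial_{i_1}\cdots\partial_{i_m}f\in\C^d.$$
It is symmetric in its indices. For signs, it vanishes when two indices coincide. Iterating the identity $\sum_i\E|\partial_if|^2=m\,\E|f|^2$, for $f$ and for $Df\in\sH_{m-1}$, gives
\begin{equation}\label{eq:array}
\E|f|^2=\sum_{v\in[n]^m}|\psi(v)|^2,\qquad\E|Df|^2=m\sum_{v\in[n]^{m-1}}\Big|\sum_iA_i\psi(i,v)\Big|^2.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix $k$ and $\delta$, and set
$$\lambda\equiv4\,d^{\frac1{k+1}}/\delta^2.$$

\begin{lemma}\label{lem:D}
For every $m\geq1$, the norm of $D:\sH_m\to\sH_{m-1}$ is at most
$$\beta_m\equiv(1+\delta)^2\sqrt k\,\sigma+\sqrt{\lambda m}\;\tau.$$
\end{lemma}

We first deduce the theorem.

\begin{proof}[of Theorem~\ref{thm:main}]
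By orthogonality, $D$ has norm at most $\beta_p$ on $\sH_0\oplus\dots\oplus\sH_p$, and $D^*$ has norm at most $\beta_p$ on $\sH_0\oplus\dots\oplus\sH_{p-1}$. Multiplying a constant vector by $Z_n=D+D^*$ a total of $p$ times, we obtain
\begin{equation}\label{eq:moments}
\E\|Z_n\|^{2p}\leq\E\,\tr Z_n^{2p}=\sum_{a=1}^d\E|Z_n^pe_a|^2\leq d\,(2\beta_p)^{2p}.
\end{equation}
This is the first assertion. For (\ref{eq:main}), take $p=\lceil\ln d/\delta\rceil\leq2\ln d/\delta$. Then $d^{1/2p}\leq e^{\delta/2}\leq\min\{1+\delta,\sqrt e\}$, and $4\sqrt{2e}<10$.
\end{proof}

We now define the potential used in the proof of Lemma~\ref{lem:D}. Let
$$\mu\equiv2d^{\frac1{k+1}}/\delta\geq2,\qquad c_j\equiv\mu^{-j}/\delta\quad(j\geq0),\qquad g(x)\equiv\sum_{j\geq0}\frac{c_jx}{x+c_j}.$$
For a density matrix $\rho$, put $\Phi(\rho)\equiv\tr g(\rho)$. Extend $\Phi$ to all $\rho\succeq0$ by the rule $\Phi(t\rho)=t\,\Phi(\rho)$ for $t\geq0$.

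If $\rho$ is a density matrix, the $j$-th summand contributes at most $\min\{1,dc_j\}$ to $\Phi(\rho)$. The summand $j=0$ contributes at least $c_0/(1+c_0)\geq1-\delta$. Since $\sum_{j>k}dc_j\leq2(\delta/2)^{k+1}/\delta\leq\delta$, we have
\begin{equation}\label{eq:range}
1-\delta\leq\Phi(\rho)\leq k+1+\delta\quad\mbox{for every $d\times d$ density matrix $\rho$.}
\end{equation}

The next lemma is in the spirit of the substate theorem \cite{JRS} and of the smoothing lemma in \cite{DR}. The expansion in two eigenbases in its proof follows \cite{NS}.

\begin{lemma}\label{lem:split}
Let $\Psi_1,\dots,\Psi_n$ be matrices of a common size with $d$ rows. Put $\rho_i\equiv\Psi_i\Psi_i^*$ and $\rho\equiv\sum_i\rho_i$. Then one can write $\Psi_i=\rho^{1/2}U_i+\Gamma_i$ with
$$\sum_i\|U_i\|^2\leq\lambda,\qquad\sum_i\|\Gamma_i\|_2^2\leq(1+\delta)^2\Big(\Phi(\rho)-\sum_i\Phi(\rho_i)\Big).$$
If $\rho_i\preceq\gamma\rho$ for all $i$, one can also require $\|U_i\|^2\leq\gamma$ for all $i$.
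\end{lemma}

\begin{proof}[of Lemma~\ref{lem:D}]
Let $f\in\sH_m$ have norm $1$, and let $\psi$ be its array. For $0\leq l\leq m$ and a word $w\in[n]^l$, let $\Psi_w$ be the matrix with columns $\psi(w,v)$, $v\in[n]^{m-l}$. Put $\rho_w\equiv\Psi_w\Psi_w^*$. Then $\sum_{w\in[n]^l}\tr\rho_w=1$, and $\rho_w=\sum_i\rho_{wi}$ when $l<m$.

Each number $\Phi_l\equiv\sum_{w\in[n]^l}\Phi(\rho_w)$ is an average of values of $\Phi$ at density matrices. By (\ref{eq:range}), $\Phi_0-\Phi_m\leq k+2\delta$. Hence there is an $l<m$ with
$$\Phi_l-\Phi_{l+1}\leq\frac{k+2\delta}m.$$
Because $\psi$ is symmetric, we may move the index $i$ in (\ref{eq:array}) to position $l+1$:
\begin{equation}\label{eq:Df}
\E|Df|^2=m\sum_{w\in[n]^l}\Big\|\sum_iA_i\Psi_{wi}\Big\|_2^2.
\end{equation}
For each $w$, apply Lemma~\ref{lem:split} to $\Psi_{w1},\dots,\Psi_{wn}$. By (\ref{eq:usesigma}) and (\ref{eq:usetau}),
$$\Big\|\sum_iA_i\Psi_{wi}\Big\|_2\leq\tau\sqrt{\lambda\,\tr\rho_w}+(1+\delta)\,\sigma\Big(\Phi(\rho_w)-\sum_i\Phi(\rho_{wi})\Big)^{1/2}.$$
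The triangle inequality in $\ell^2([n]^l)$ now gives
$$(\E|Df|^2)^{1/2}\leq\tau\sqrt{\lambda m}+(1+\delta)\,\sigma\sqrt{m(\Phi_l-\Phi_{l+1})}\leq\tau\sqrt{\lambda m}+(1+\delta)\,\sigma\sqrt{k+2\delta}.$$
Finally, $\sqrt{k+2\delta}\leq(1+\delta)\sqrt k$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:split}]
Discard the indices with $\Psi_i=0$. By homogeneity we may assume $\tr\rho=1$. The range of $\rho$ contains the ranges of all $\Psi_i$, and $g(0)=0$. We may therefore work in that range and assume that $\rho$ is invertible. Write $\rho_i=q_i\pi_i$, where the $\pi_i$ are density matrices and $\sum_iq_i=1$. Put $\Delta_i\equiv(\rho_i-\lambda q_i\rho)_+$.

{\em Step 1: a scalar inequality.} For $x\geq0$ and $0<y\leq1$, a direct computation gives
$$G(x,y)\equiv g(y)+g'(y)(x-y)-g(x)=\sum_{j\geq0}\frac{c_j^2\,(x-y)^2}{(x+c_j)(y+c_j)^2}.$$
Take the largest $j$ with $c_j\geq y/\delta$, which exists because $c_0=1/\delta$ and $c_j\to0$. For this $j$ we have $y+c_j\leq(1+\delta)c_j$ and $c_j\leq\nu y$, where $\nu\equiv\mu/\delta$. Keeping only this summand,
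\begin{equation}\label{eq:scalar}
\frac{(x-y)^2}{x+\nu y}\leq(1+\delta)^2\,G(x,y).
\end{equation}
Note that $\nu+2\leq2\nu=\lambda$.

{\em Step 2: the traces of the $\Delta_i$.} Fix $i$, and let $P$ be the orthogonal projection onto the range of $\Delta_i$. Choose orthonormal eigenbases $\pi_iu_a=x_au_a$ and $\rho v_b=y_bv_b$. Put $W_{ab}=(u_a,v_b)$ and $P_{ab}=(u_a,Pv_b)$. Since $(u_a,(\pi_i-\rho)v_b)=(x_a-y_b)W_{ab}$,
\begin{align*}
2\,\tr P(\pi_i-\rho)&\leq2\sum_{a,b}|x_a-y_b|\,|W_{ab}|\,|P_{ab}|\\
&\leq\sum_{a,b}\frac{(x_a-y_b)^2}{x_a+\nu y_b}|W_{ab}|^2+\sum_{a,b}(x_a+\nu y_b)|P_{ab}|^2.
\end{align*}
The last sum equals $\tr P\pi_i+\nu\,\tr P\rho$, because $P^2=P$. Move it to the left, and use $\nu+2\leq\lambda$ and (\ref{eq:scalar}):
\begin{align*}
\frac{\tr\Delta_i}{q_i}=\tr P(\pi_i-\lambda\rho)&\leq(1+\delta)^2\sum_{a,b}G(x_a,y_b)|W_{ab}|^2\\
&=(1+\delta)^2\Big(\Phi(\rho)+\tr\big[g'(\rho)(\pi_i-\rho)\big]-\Phi(\pi_i)\Big).
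\end{align*}
Multiply by $q_i$ and sum. The middle terms cancel because $\sum_iq_i\pi_i=\rho$, and so
\begin{equation}\label{eq:Delta}
\sum_i\tr\Delta_i\leq(1+\delta)^2\Big(\Phi(\rho)-\sum_i\Phi(\rho_i)\Big).
\end{equation}

{\em Step 3: the decomposition.} The matrix $T_i\equiv\lambda q_i\rho+\Delta_i$ is invertible, and $\Psi_i\Psi_i^*\preceq T_i$. Hence $V_i\equiv T_i^{-1}\Psi_i$ satisfies $V_i^*T_iV_i=\Psi_i^*T_i^{-1}\Psi_i\preceq I$. In particular, $(\lambda q_i\rho)^{1/2}V_i$ and $\Delta_i^{1/2}V_i$ have norm at most $1$. Define
$$U_i\equiv\lambda q_i\,\rho^{1/2}V_i,\qquad\Gamma_i\equiv\Delta_iV_i.$$
Then $\rho^{1/2}U_i+\Gamma_i=T_iV_i=\Psi_i$, while $\|U_i\|^2\leq\lambda q_i$ and $\|\Gamma_i\|_2^2\leq\tr\Delta_i$. Together with (\ref{eq:Delta}), this proves the first assertion.

Suppose also that $\rho_i\preceq\gamma\rho$ for all $i$. For the indices with $\lambda q_i>\gamma$, take instead $U_i\equiv\rho^{-1/2}\Psi_i$ and $\Gamma_i\equiv0$. Then $\|U_i\|^2\leq\min\{\gamma,\lambda q_i\}$ for every $i$.
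\end{proof}

\section{The extremal function}\label{sec:sharp}

\begin{proof}[of Theorem~\ref{thm:sharp}]
{\em Upper bounds.} Insert $\tau\leq\sigma/\sqrt N$ in (\ref{eq:main}).

For (a), let $u\equiv\ln d/\ln(1+N)$, which is at least $1/2$ when $N\leq d$. Take $\delta=1$ and $k=\lceil2u\rceil$. The first term is at most $C\sigma\sqrt u$. The second is at most $10\,\sigma(1+N)^{1/4}N^{-1/2}\sqrt{\ln d}\leq C\sigma\sqrt u$.

For (b), take $k=\lfloor1/\alpha\rfloor$. Since $\alpha>1/(k+1)$, the second term is $o(\sigma)$ for fixed $\delta$. Then let $\delta\to0$.

For (c), take $k=\lceil(1+\delta)\ln d/\ln N\rceil$. For fixed $\delta$, the second term is at most
$$10\,\delta^{-3/2}\sigma N^{-\delta/(2+2\delta)}\sqrt{\ln d}=o\big(\sigma\sqrt{\ln d/\ln N}\big).$$
Again let $\delta\to0$.

{\em Lower bounds.} Replacing each $A_i$ by $j$ copies of $A_i/\sqrt j$ changes neither $\sigma$ nor $\tau$. By the central limit theorem, it therefore suffices to treat the Gaussian case.

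Let $W$ be a $b\times b$ symmetric matrix with zero diagonal and independent standard Gaussian entries above it. Put $w_b\equiv\E\lambda_{\max}(W)$. Testing on the vector $(e_1+We_1/|We_1|)/\sqrt2$ gives $w_b\geq\E|We_1|\geq c\sqrt b$ for $b\geq2$. The semicircle law gives $w_b\geq(2-o(1))\sqrt b$.

We use two families of $b\times b$ matrices, with $b\geq3$.
\begin{itemize}
\item The matrices $e_ae_{a'}^*+e_{a'}e_a^*$, $a<a'$, have nonnegative entries, and their series is $W$. Here $\sigma^2=b-1$ and $\tau^2=\sigma_*^2\leq2$.
\item The matrices $2^{-b/2}yy^*$, $y\in\{-1,1\}^b$, are positive-semidefinite. Their series has the law of $W$ plus a centered Gaussian multiple of $I$. Here $\sigma^2=b$ and $\tau^2=\sup_{|x|=1}2^{-b}\sum_y|(x,y)|^4\leq3$.
\end{itemize}
In both cases $b\tau^2/3\leq\sigma^2\leq b$, and the largest eigenvalue of the series has mean $w_b$.

As in \cite{BBvH}, let one copy of the family act on each factor of $(\C^b)^{\otimes m}$. This multiplies $\sigma^2$ by $m$, and it multiplies $\tau^2=\sigma_*^2$ by at most $m$. The largest eigenvalues of the $m$ series add up, so
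$$\frac{\E\|Z_n\|}{\sigma}\geq\frac{m\,w_b}{\sqrt{mb}}=\sqrt m\,\frac{w_b}{\sqrt b}.$$
Take $b=\lceil3N\rceil$ and $m=\lfloor\ln d/\ln b\rfloor\geq1$, and pad with zeros to dimension $d$. In (a), $b\leq(1+N)^2$ gives $m\geq u/4$. In (b), $m=\lfloor1/\alpha\rfloor$ for large $d$. In (c), $m=(1+o(1))\ln d/\ln N$. In the last two cases $b\to\infty$, and the claims follow.
\end{proof}

\subsection{Remarks on other bounds and examples}\label{sec:remarks}

{\em Intrinsic freeness.} Take the first family above on $m\geq2$ factors, and test the block matrix $(A_jA_i)_{i,j}$ on the vector $(A_ie_1)_i$. All terms are nonnegative, and matrices on different factors commute. This gives $\kappa^2\geq(1-1/m)\sigma^2$. The parameter used in \cite{BBvH} is at least $\kappa$ \cite{BKNPW}. Both papers thus give a bound no better than $\sigma\sqrt{m\ln b}$ in order, whereas Theorem~\ref{thm:main} gives the correct $(2+o(1))\sigma\sqrt m$.

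{\em Kikuchi matrices.} Let $1\leq r\leq\ell\leq M/9$. For $S\subset[M]$ of size $2r$, let $A_S$ be indexed by the $\ell$-subsets of $[M]$, with entry $1$ at $(I,J)$ if $I\triangle J=S$ and $0$ otherwise. Then $\sigma^2=\binom\ell r\binom{M-\ell}r$. Grouping the entries by $I\cap J$ and applying Cauchy--Schwarz gives $\|\sum_Sh_SA_S\|\leq2^r\binom\ell r|h|$. Hence $\sigma^2/\tau^2\geq((M-\ell)/4\ell)^r$, and Theorem~\ref{thm:sharp}(a) gives $\E\|Z_n\|\leq C\sigma\sqrt{\ell/r}$. For fixed $r$, this recovers the even-order bound that Kothari and Xu \cite{KX} obtained by a trace computation specific to the model. See \cite{BKNPW} for later work on it.

{\em One cannot use $\sigma_*$ in general.} Let $\gamma_1,\dots,\gamma_{2m}$ be anticommuting Hermitian unitaries in dimension $d=2^m$, and put $A_{ab}=\sqrt{-1}\,\gamma_a\gamma_b$ for $a<b$. For a real antisymmetric matrix $H$, reduction to normal form gives $\|\sum_{a<b}H_{ab}A_{ab}\|=\|H\|_1/2$. It follows that $\sigma_*^2\leq2m$, while $\sigma^2=m(2m-1)$. If $H_{ab}=\eps_{ab}$ for $a<b$, H\"older's inequality gives
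$$\E\|H\|_1\geq\frac{(\E\|H\|_2^2)^{3/2}}{(\E\,\tr H^4)^{1/2}}\geq c\,m^{3/2}.$$
So $\E\|Z_n\|\geq c\,\sigma\sqrt{\ln d}$, although $\sigma/\sigma_*\to\infty$.

\section{Concentration for independent summands}\label{sec:bernstein}

We prove Theorem~\ref{thm:bernstein} by symmetrization. This requires a form of Theorem~\ref{thm:main} that uses the boundedness of the signs.

\begin{proposition}\label{prop:signs}
Suppose that the $\eps_i$ are signs and all $A_i\succeq0$. For an integer $k\geq1$, let $K\equiv8d^{1/k}\ln d$ and
$$\omega\equiv\max\Big\{\Big\|\sum_ih_iA_i\Big\|\,:\,0\leq h_i\leq1,\ \sum_ih_i^2\leq K\Big\}.$$
Then $\E\|Z_n\|\leq C(\sqrt k\,\sigma+\omega)$.
\end{proposition}
\begin{proof}
We repeat the proof of Lemma~\ref{lem:D} with $\delta=1$ and $m\leq p\equiv\lceil\ln d\rceil$, so that $\lambda m\leq K$. This time we choose $l$ among the first $\lceil m/2\rceil$ values. Then $l<m/2$ and $\Phi_l-\Phi_{l+1}\leq2(k+2)/m$.

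Fix $w\in[n]^l$ and $i\in[n]$. In the sum $\rho_w=\sum_v\psi(w,v)\psi(w,v)^*$, the terms with $i$ in a given position of $v$ add up to $\rho_{wi}$, by symmetry. No nonzero term has $i$ in two positions. Hence $(m-l)\rho_{wi}\preceq\rho_w$, and Lemma~\ref{lem:split} applies with $\gamma=2/m$.

The numbers $h_i=\sqrt{m/2}\,\|U_i\|$ are then admissible in the definition of $\omega$. By the first inequality in (\ref{eq:usetau}) and by (\ref{eq:psd}),
$$\Big\|\sum_iA_i\rho_w^{1/2}U_i\Big\|_2\leq\sqrt{\tr\rho_w}\;\Big\|\sum_i\|U_i\|A_i\Big\|\leq\omega\sqrt{2\,\tr\rho_w/m}.$$
Using this in (\ref{eq:Df}), we find that $D$ has norm at most $\sqrt2\,\omega+2\sigma\sqrt{2(k+2)}$ on $\sH_m$. We conclude as in (\ref{eq:moments}).
\end{proof}

When the $A_i$ are random, we must control the few summands that are large in a common direction. We do this with the following inequality, proven in Section~\ref{sec:product}. If $t>0$ and $0\preceq Y_1,\dots,Y_r\preceq I$, then
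\begin{equation}\label{eq:product}
\exp\Big(t\Big\|\sum_{i=1}^rY_i\Big\|\Big)\leq\max_{|z|=e^t}\big\|(I+(z-1)Y_1)\cdots(I+(z-1)Y_r)\big\|.
\end{equation}

\begin{lemma}\label{lem:peaks}
Let $Y_1,\dots,Y_n$ be independent, with $0\preceq Y_i\preceq I$ and $\sum_i\E[(x,Y_ix)^2]\leq s^2$ for all unit $x$. Put
$$B_\theta\equiv\sup_{|x|=1}\sum_i\big((x,Y_ix)-\theta\big)_+.$$
If $t>0$ and $\theta=e^{-t}/t$, then $\E B_\theta\leq(\ln d+8e^{7t}s^2)/(2t)$.
\end{lemma}
\begin{proof}
We have $B_\theta=\max_{S\subset[n]}(\|\sum_{i\in S}Y_i\|-\theta|S|)$. Order $[n]$ uniformly at random, independently of the $Y_i$. For $J\subset[n]$, let $Y_J$ be the product of the $Y_i$, $i\in J$, in that order, with $Y_\emptyset=I$. Define
$$Q\equiv\sum_{J\subset[n]}(16e^{7t})^{|J|}\|Y_J\|_2^4.$$
Expand the product in (\ref{eq:product}) and use $|z-1|\leq2e^t$. By H\"older's inequality, every $S$ satisfies
$$\exp\Big(t\Big\|\sum_{i\in S}Y_i\Big\|\Big)\leq\sum_{J\subset S}(2e^t)^{|J|}\|Y_J\|\leq\Big(\sum_{J\subset S}e^{-t|J|}\Big)^{3/4}Q^{1/4}\leq e^{t\theta|S|}Q^{1/4}.$$
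Thus $B_\theta\leq\ln Q/(4t)$.

For a fixed matrix $M$ we have $\|Y_iM\|_2^2\leq\tr(Y_iMM^*)$. By convexity, $\sum_i\E\|Y_iM\|_2^4\leq s^2\|M\|_2^4$. Independence and induction on $r$ then give
$$\sum_{i_1,\dots,i_r\ {\rm distinct}}\E\|Y_{i_1}\cdots Y_{i_r}\|_2^4\leq d^2s^{2r}.$$
Each ordering of a set of size $r$ has probability $1/r!$, so $\E Q\leq d^2\exp(16e^{7t}s^2)$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bernstein}]
Rescale so that $R=1$. Call an independent family $Y_1,\dots,Y_n$ {\em admissible} if it satisfies the hypotheses of Lemma~\ref{lem:peaks} and $\|\sum_i\E Y_i^2\|\leq\sigma^2$. Let $\Lambda\leq n$ be the supremum of $\E\|\sum_i\eps_iY_i\|$ over admissible families, where the $\eps_i$ are signs independent of the family. The families $((X_i)_+)$ and $((X_i)_-)$ are admissible. By symmetrization, $\E\|\sum_i(X_i-\E X_i)\|\leq4\Lambda$.

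Fix an admissible family and $\theta>0$, and put
$$V_\theta\equiv\sup_{|x|=1}\sum_i\min\{(x,Y_ix),\theta\}^2.$$
Apply Proposition~\ref{prop:signs} conditionally on the $Y_i$. Splitting each $(x,Y_ix)$ at level $\theta$ shows that $\omega\leq B_\theta+\sqrt{KV_\theta}$. Therefore
$$\E\Big\|\sum_i\eps_iY_i\Big\|\leq C\Big(\Big(k\,\E\Big\|\sum_iY_i^2\Big\|\Big)^{1/2}+\E B_\theta+\sqrt{K\,\E V_\theta}\Big).$$

The family $(Y_i^2)$ is also admissible, so symmetrization gives $\E\|\sum_iY_i^2\|\leq\sigma^2+2\Lambda$. The function $a\mapsto\min\{|a|,\theta\}^2$ is $2\theta$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} thus give $\E V_\theta\leq s^2+8\theta\Lambda$. Take the supremum over admissible families and solve for $\Lambda$:
\begin{equation}\label{eq:Lambda}
\Lambda\leq C\big(\sqrt k\,\sigma+k+s\sqrt K+K\theta+\sup\E B_\theta\big).
\end{equation}

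Let $t=\ln d/k$, so that $K=8kte^t$ and $s\sqrt K\leq\sqrt{8k}\,e^ts$. If $\theta=1$, the last two terms of (\ref{eq:Lambda}) add up to $K$. If $\theta=e^{-t}/t$, Lemma~\ref{lem:peaks} bounds their sum by $9k+4e^{7t}s^2/t$. We use the better choice. Since a minimum is at most a geometric mean,
$$\min\{K,\,4e^{7t}s^2/t\}\leq\sqrt{32k}\;e^{4t}s.$$
Hence $\Lambda\leq C(\sqrt k\,(\sigma+d^{4/k}s)+k)$. Replacing $k$ by $4k$ gives the theorem.
\end{proof}

Inequality (\ref{eq:iid}) is the case $\sigma^2=nR$ and $s^2=nRd^{-2/k}$.

We can now settle the second case of Oliveira's question. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ isotropic log-concave vectors in $\R^d$. Their marginals have fourth moments at most $C$. By Paouris's theorem \cite{Paouris}, $\mathbb{P}(|\xi_1|\geq C_0v\sqrt d)\leq e^{-v\sqrt d}$ for all $v\geq1$, where $C_0$ is a large universal constant. Apply (\ref{eq:iid}) with $k=2$ and $R=C_0^2d$ to the matrices $\xi_i\xi_i^*{\bf 1}\{|\xi_i|^2\leq R\}$. The centered average of the discarded terms has expected Hilbert--Schmidt norm at most $(\E[|\xi_1|^4{\bf 1}\{|\xi_1|^2>R\}]/n)^{1/2}\leq C/\sqrt n$. We obtain
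$$\E\Big\|\frac1n\sum_i\xi_i\xi_i^*-I\Big\|\leq C\Big(\sqrt{\frac dn}+\frac dn\Big),$$
which is the theorem of Adamczak et al.\ \cite{ALPT} in expectation.

\section{Proof of the product inequality}\label{sec:product}

Inequality (\ref{eq:product}) takes the place of a Golden--Thompson inequality for many matrices. Like the multivariate trace inequalities of \cite{SBT}, it follows from complex interpolation.

Let $x$ be a unit eigenvector for the largest eigenvalue of $\sum_iY_i$, and consider the polynomial
$$f(z)\equiv x^*(I+(z-1)Y_1)\cdots(I+(z-1)Y_r)\,x.$$
It satisfies $f(1)=1$ and $f'(1)=\|\sum_iY_i\|$. If $|z|=1$, each factor is normal, with eigenvalues $1-y+zy$ for some $y\in[0,1]$. These lie in the closed unit disc, so $|f(z)|\leq1$.

Let $T$ be the right side of (\ref{eq:product}). Hadamard's three-circle theorem gives $\ln|f(e^v)|\leq(v/t)\ln T$ for $0<v<t$. As $v\to0$, the left side is $vf'(1)+O(v^2)$. Hence $tf'(1)\leq\ln T$, which is (\ref{eq:product}).\quad$\Box$

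\end{document}
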